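# THE NUMBER OF SENSORS REQUIRED BY SPARSE-INTEGER MEASUREMENT MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sparse-integer measurement matrix has few non-zero entries, each taken from $\{1,\dots,M\}$. We determine how many rows such a matrix needs in order to identify every $k$-sparse signal of length $n$. With at most $d$ non-zero entries per column, the answer is

$$k\,(n/k)^{1/(d-1)}+\frac kM\,(n/k)^{2/d},$$

up to a factor that is polylogarithmic for $d\ne3$ and $n^{o(1)}$ for $d=3$. This holds for every fixed $d\ge2$, every $M$, and every $k$ above a constant multiple of $\log n$. Thus $M$ integer levels divide the number of sensors by $M$ until a saturation point, and arbitrary real levels do essentially no better. When the constraint is instead on the size of each sensor, we find the number of sensors with its exact leading constant. The main tool is a new singularity estimate for sparse random integer matrices.

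## 1. INTRODUCTION

*Compressive Sensing* (CS) [1] asks how few linear measurements $\boldsymbol y=\boldsymbol{Ax}$ determine a $k$-sparse signal $\boldsymbol x\in\mathbb R^n$. Without restrictions on $\boldsymbol A$, the answer is $2k$. Physical sensors, however, realize only special matrices.

Zhang, Abdi and Fekri [2] considered sensors assembled from biological plasmids, where $A_{ij}$ counts the plasmids for the $j$-th miRNA in the $i$-th sensor. Such a matrix is sparse and has entries in $\{0,\dots,M\}$. They bounded the coherence and RIP constant of a random ensemble, with the aim of estimating the number of sensors. Here we determine the *minimum* number of sensors over all designs, and in particular what is gained by allowing $M>1$.

Earlier work mostly treats binary or unrestricted entries. In [3], independent Bernoulli entries are shown to require logarithmic column weight. In [4], real weights are used to recover non-negative signals from graphs with very little expansion, and a lower bound valid for arbitrary weights follows from [5]. In [6,7], sparse parity-check matrices are studied for fixed $k$ over fixed finite fields. For growing $k$, the trade-off over $\mathbb F_2$ is Feige's hypergraph Moore bound [8], proved up to logarithms in [9,10] and recently sharpened in [11,12]. In [13], the underlying spectral method is extended to larger finite fields. Bounded integer matrices without a sparsity constraint are studied in [14,15]. To our knowledge, the dependence on $M$ in the sparse case was not known.

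The contributions are as follows.

- We show that the minimum number of sensors with column weight $d$ is, up to lower-order factors,
$$\Psi:=k\,(n/k)^{1/(d-1)}+\frac kM\,(n/k)^{2/d}\tag{1}$$
(Theorem 11). The two terms meet at $M_0:=(n/k)^{(d-2)/(d(d-1))}$. For non-negative signals, the same number suffices for decoding by linear programming.
- We bound the probability that a sparse random integer matrix is singular (Lemmas 6 and 9). The usual argument gains a factor $1/M$ per surplus equation, which yields only $M^{1-2/d}$ in place of $M$ in (1). Using the arithmetic of the kernel vector, we gain $M^{-d/(d-2)}$.
- When each sensor involves at most $r$ targets and $k,r,M$ are powers of $n$, we show that the minimum is $(d+o(1))\,n/r$ for an explicit integer $d$, except at the exponents where this integer jumps (Theorem 12).

## 2. SYSTEM MODEL

The model of [2] is $\boldsymbol y=\boldsymbol{AGx}$, with a positive diagonal gain matrix $\boldsymbol G$. Since $\boldsymbol G$ preserves supports and signs, we absorb it into $\boldsymbol x$. Logarithms are binary unless written $\ln$. The letter $C$ denotes constants that depend only on $d$ and may change between occurrences.

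**Definition** ($k$-independence)**.** A matrix is *$k$-independent* if every set of at most $k$ columns is linearly independent over $\mathbb R$. Let $m^*(n,k,d,M)$ be the least $m$ for which some $k$-independent $\boldsymbol A\in\{0,\dots,M\}^{m\times n}$ has at most $d$ non-zero entries per column.

Up to a constant factor in $k$, this captures both identifiability and efficient non-negative recovery. The latter observation is from [4].

**Lemma 1.** *Let $\boldsymbol A\ge0$ have at most $d$ non-zero entries per column. If $\boldsymbol A$ is $k$-independent, it is injective on $\lfloor k/2\rfloor$-sparse signals, and every $\boldsymbol x\ge0$ with $\|\boldsymbol x\|_0<k/d$ is the only non-negative solution of $\boldsymbol{Az}=\boldsymbol{Ax}$. Conversely, injectivity on non-negative $k$-sparse signals implies $k$-independence.*

*Proof.* The first claim is immediate. For the second, $\boldsymbol y=\boldsymbol{Ax}$ has fewer than $k$ non-zero entries, and a non-negative solution uses only columns supported inside $\operatorname{supp}\boldsymbol y$. Any $\|\boldsymbol y\|_0+1$ such columns would be dependent. Hence there are fewer than $k$ of them, and they are independent. For the converse, split a kernel vector into its positive and negative parts. ■

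## 3. LOWER BOUND

In this section, $\boldsymbol A$ is any real $k$-independent $m\times n$ matrix with at most $d\ge2$ non-zero entries per column. We assume $k\le n$, so $m\ge k$. Each term of (1) comes from a different kind of dependency.

### 3.1. Columns that occupy too few rows

The first bound is essentially due to Golovnev, Gur and Shinkar [5]. We include a proof for completeness.

**Lemma 2.** *If $k\ge C\log(2m)$, then $n\le Cm\,(m\log(2m)/k)^{d-2}$.*

*Proof.* Put $g=\lfloor4\log m\rfloor+6$. Consider more than $2m$ edges on at most $m$ vertices, each edge having at most two endpoints. We claim that some set of at most $g$ edges covers fewer vertices than it has edges.

An edge without endpoints is such a set. Otherwise, repeatedly delete a vertex lying in at most two edges, together with those edges. A non-empty graph remains in which every vertex lies in at least three edges. Let $B_i$ be the balls around one of its vertices. If neither $B_i$ nor $B_{i+1}$ spans more edges than vertices, counting incidences gives $3|B_i|\le|B_i|+|B_{i+1}|$. So some ball of radius at most $\log m+1$ spans more edges than vertices. Take two edges outside its breadth-first tree, together with the tree paths from their endpoints to the root. This proves the claim.

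Let $\ell=\lfloor k/g\rfloor-1\ge2d$, and let $R$ be a random set of $\ell$ rows. A column has at most two non-zero entries outside $R$ with probability at least $(\ell/2m)^{d-2}$. If $n(\ell/2m)^{d-2}>3m$, some $R$ has more than $3m$ such columns. Regard them as edges on the rows outside $R$, and apply the claim $\ell+1$ times to extract disjoint sets. Their union has $q\le k\le m$ columns and occupies at most $q-(\ell+1)+\ell<q$ rows, a contradiction. ■

### 3.2. Columns whose levels cancel in pairs

The second bound is a real form of the hypergraph Moore bound. A dependency modulo 2 need not be a real dependency, so the statements in [9–12] do not apply directly. We use a signed Kikuchi graph, with the grouping of [9,10] and a count of walks in the spirit of [16].

**Lemma 3.** *Suppose each row takes at most $M$ distinct non-zero values, and put $N=Mm+d$. If $k\ge C\log N$, then $n\le Ck\,(N\log N/k)^{d/2}$.*

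*Proof.* Replace each row by the indicator rows of its non-zero values. Add $d$ rows so that every column has exactly $d$ ones. Both steps enlarge the row space, so they preserve $k$-independence.

Color the rows randomly with $d$ colors and keep the columns that meet every color. For some coloring, at least $n\,d!/d^d$ remain. They form a set of distinct tuples $p\in[N]^d$, whose incidence vectors $\boldsymbol a_p=\sum_i\boldsymbol e_{i,p_i}$ are $k$-independent. Set

$$s=\lfloor k/4\rfloor,\quad \ell=\Big\lfloor\frac{s}{d\log N}\Big\rfloor\ge1,\quad\rho=N/\ell,\quad\tau_j=\lceil\rho^{d/2-j}\rceil+1 .$$

Suppose that $n/(k\rho^{d/2})$ exceeds a sufficiently large constant.

*Groups.* For $j=d-1,\dots,1$ in turn, as long as $\tau_j$ remaining tuples agree on some set $J$ of $j$ coordinates, remove them as a group of type $J$. At most $N\tau_1\le k\rho^{d/2}$ tuples are left over. Hence the groups of some type $J$ contain $n_0\ge n/C$ tuples. Keep only these groups, and let $j=|J|$. By the order of removal, at most $\tau_{j+i}$ members of a group agree on any $i$ further coordinates.

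Split $[d]\setminus J$ as evenly as possible into $L$ and $R$. Since $j\ge1$, both have size at least $d/2-j$.

*Moves.* A *state* is an array $w=(w_{i,a})_{i\notin J,\,a\in[\ell]}$ with entries in $[N]$. There are fewer than $2^s$ states. Define

$$\phi(w)=\sum_{i\in L,\,a}\boldsymbol e_{i,w_{i,a}}-\sum_{i\in R,\,a}\boldsymbol e_{i,w_{i,a}} .$$

A *move* from $w$ consists of distinct tuples $p,q$ in one group and positions $(a_i)_{i\notin J}$, such that $w_{i,a_i}=q_i$ on $L$ and $w_{i,a_i}=p_i$ on $R$. It replaces these entries by $p_i$ on $L$ and by $q_i$ on $R$. This changes $\phi$ by $\boldsymbol a_p-\boldsymbol a_q$.

Exchanging $p$ and $q$ reverses the move. The moves therefore form an undirected multigraph on the states, with average degree

$$n_0(\tau_j-1)\rho^{-(d-j)}\ge n_0\rho^{-d/2}.$$

*Pruning.* For a state and a group, let $X$ count the choices of $q$ and $(a_i)_{i\in L}$ that satisfy the condition on $L$. Define $Y$ likewise for $R$. The group supplies at most $XY$ moves at that state.

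In a uniformly random move, the unspecified entries of the state are independent and uniform. Sorting the choices counted by $X$ according to the set $T$ of positions shared with this move gives

$$\mathbb EX\le\sum_{T\subseteq L}\tau_{j+|T|}\,\rho^{|T|-|L|}\le3\cdot2^d,$$

and the same holds for $Y$. By Markov's inequality, at least half of the edges have $X,Y\le24\cdot2^d$ at both ends. These edges contain a subgraph of minimum degree at least $n_0\rho^{-d/2}/4$. By our assumption on $n$, each of its vertices has edges from at least $3s$ different groups.

*Walks.* In this subgraph, select one edge for each vertex and each group present there. From a fixed vertex we obtain at least $(2s)^s$ sequences of $s$ distinct groups, each defining a walk.

If two walks end at the same state, their sums of the vectors $\boldsymbol a_p-\boldsymbol a_q$ agree. At most $4s\le k$ columns are involved, so the coefficients agree, and the walks use the same set of groups. There are therefore at least $(2s)^s/s!\ge2^s$ states, a contradiction. ■

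The two subsections together give the lower bound.

**Theorem 4.** *If $C\log n\le k\le n$ and each row takes at most $M$ distinct non-zero real values, then $m\ge\Psi/(C\log n)$.*

*Proof.* Since $\Psi\le2n$, we may assume $m\le n$. Lemma 2 gives the first term of (1). Lemma 3 gives the second when $M\le n$, and for $M>n$ that term is less than 1. ■

## 4. ANALYSIS OF RANDOM SPARSE-INTEGER MATRICES

Let $d\ge3$ and $\kappa=d/(d-2)$. Until Theorem 11, assume $M=2^b$ for an integer $b\ge0$. For $d\ge4$ put $\mathcal V=\{1,\dots,M\}$. For $d=3$, let $\mathcal V$ consist of 1 and the primes up to $M$.

Our random matrix has $N$ columns and $d$ blocks of $\mu$ rows. Each column chooses a uniform row in each block and places a uniform element of $\mathcal V$ there. All choices are independent.

### 4.1. Minimal dependencies

We exclude slightly more than linear dependence, because this makes minimal counterexamples well connected.

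**Definition** (Obstruction)**.** A vector $\boldsymbol x\neq0$ is *light* if $\|\boldsymbol{Ax}\|_0<d$. An *obstruction* is an inclusion-minimal support of a light vector.

An obstruction has at least two columns. A matrix with no obstruction of size at most $k$ is $k$-independent.

A *pattern* consists of the non-zero positions of $s\ge2$ columns and a set $Z$ of $z<d$ rows touched by them. The other $u$ touched rows are *active*. We identify a row with the set of these columns in which it has an entry. The *boundary rows* of a set $K$ of columns are the rows that meet $K$, except for the active rows contained in $K$.

A pattern is *admissible* if every active row has at least two entries and every non-empty proper set of columns has at least $d$ boundary rows. In particular,

$$2u\le ds-z.\tag{2}$$

Once values are drawn, the pattern is *singular* if the kernel of its active rows is spanned by a single vector $\boldsymbol x$ with no zero entry. We may take $\boldsymbol x$ rational.

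Every obstruction gives an admissible singular pattern, with $Z=\operatorname{supp}\boldsymbol{Ax}$. Indeed, every non-zero kernel vector of the active rows is light, so it has full support by minimality. The kernel is therefore a line. Also, the restriction of $\boldsymbol x$ to a non-empty proper set $K$ is not light, and its image is supported on the boundary rows of $K$.

Let $e=u-s+1$ be the number of surplus equations. We will prove that every admissible pattern satisfies

$$\mathbb P\{\text{singular}\}\le\Lambda^sM^{\,d-z-\kappa e},\tag{3}$$

where

$$\Lambda=\begin{cases}C\log^{d/2}(2M),&d\ge4,\\ \exp\big(C\sqrt{\log(2M)\log\log(4M)}\big),&d=3.\end{cases}$$

Let $\pi_i(\boldsymbol x)$ be the probability that row $i$ annihilates a fixed vector $\boldsymbol x$. We use a standard exposure argument from the study of singularity, as in [17].

**Lemma 5.** *Fix a subspace $X$ of dimension $f$ and numbers $p_i\ge p_0>0$. The probability that the pattern is singular, with $\boldsymbol x\in X$ and $\pi_i(\boldsymbol x)\le p_i$ for all active $i$, is at most $2^up_0^{-(f-1)}\prod_ip_i$.*

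*Proof.* Some $f-1$ active rows cut $X$ down to the line of $\boldsymbol x$. There are at most $2^u$ choices of these rows. Given their values, the line is determined, and the other rows remain independent. ■

### 4.2. Column weight at least four

The *height* of a fraction $a/a'$ in lowest terms is $\max(|a|,|a'|)$. Vectors whose ratios have large height are unlikely to be annihilated, while those whose ratios have small height are few. We balance these two effects at every scale.

**Lemma 6.** *The bound (3) holds for $d\ge4$.*

*Proof.* Let $H_i$ be the largest height of a ratio $x_j/x_{j'}$ with $j,j'$ in the active row $i$. Define the *level* $\ell_i=\min(b,\lfloor\log H_i\rfloor)$. Condition on all entries of the row except a pair attaining $H_i$. The solutions for that pair lie on a progression with step $H_i$ in one coordinate. Hence

$$\pi_i(\boldsymbol x)\le\lceil M/H_i\rceil M^{-2}\le2^{-b-\ell_i}.$$

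Fix the levels, in at most $(b+1)^u$ ways, considering only choices that occur for some singular filling. For $0\le\lambda<b$, let $u_\lambda$ be the number of rows of level at most $\lambda$. Let $f_\lambda$ be the number of connected components that these rows form on the $s$ columns, and put $f_{-1}=s$.

Going through the rows of level below $b$ in increasing order, build a forest from pairs of columns that share a row. It gains $f_{\lambda-1}-f_\lambda$ pairs at level $\lambda$, and the ratio of each such pair has at most $8\cdot4^\lambda$ possible values. Fixing these ratios confines $\boldsymbol x$ to a subspace of dimension $f_{b-1}$.

By Lemma 5 with $p_0=4^{-b}$, these levels contribute at most $2^u8^s2^{-S}$, where

$$\begin{aligned}S&=\sum_i(b+\ell_i)-2\sum_{\lambda=0}^{b-1}\lambda(f_{\lambda-1}-f_\lambda)-2b(f_{b-1}-1)\\&=\sum_{\lambda=0}^{b-1}\big[\,2u-u_\lambda-2(f_\lambda-1)\,\big].\end{aligned}$$

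It suffices to show that each bracket is at least $\kappa e-(d-z)$.

If $f_\lambda=1$, the bracket is at least $u$, and (2) gives $\kappa e\le u+(d-z)/(d-2)$.

If $f_\lambda>1$, put $R=s-f_\lambda$ and $e'=u_\lambda-R$, so that the bracket equals $2e+R-e'$. By admissibility, a component $K$ has at least $d$ entries outside the rows of level at most $\lambda$. It therefore contains at most $d(|K|-1)/2$ such rows. Thus $u_\lambda\le dR/2$, which means $R\ge(\kappa-1)e'$.

These $u_\lambda$ rows annihilate the restriction of $\boldsymbol x$ to each component, so their rank is at most $R$. All active rows together have rank $s-1$. Hence $s-1\le R+u-u_\lambda$, which means $e'\le e$. Since $\kappa\le2$,

$$2e+R-e'\ge2e-(2-\kappa)e'\ge\kappa e .$$

Summing over the levels and using $u\le ds/2$ gives (3). ■

### 4.3. Column weight three

For $d=3$, each surplus equation must contribute $M^{-3}$, which a single pair of entries cannot supply. We first refine the estimate for one row, and then exploit multiplicative relations around cycles. We may assume that $M$ is large, since otherwise (3) is trivial.

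Let $\boldsymbol\nu_i$ be a primitive integer vector proportional to the restriction of $\boldsymbol x$ to row $i$. In the next lemma, $\lesssim$ hides a factor $(\log M)^{Ct}$.

**Lemma 7.** *Let row $i$ have $t$ entries, $2\le t\le\log M$. Let $\boldsymbol x$ be rational with no zero entry and $\pi_i(\boldsymbol x)>0$. Then one of the following holds, with $h_i$ or $w_i$ a power of two.*

- Rigid row: *$\|\boldsymbol\nu_i\|_\infty\le h_i\le M^2$ and $\pi_i(\boldsymbol x)\lesssim1/(Mh_i)$. If $t=2$, then $h_i\in\{1,M\}$.*
- Loose row: *$1\le w_i\le M$ and $\pi_i(\boldsymbol x)\lesssim w_i/M^3$. If $w_i>1$, then $\boldsymbol\nu_i$ is orthogonal to a non-zero vector, called a* short relation, *from a list of size $\lesssim(M/w_i)^2$ that depends only on $t$ and $w_i$.*

*Proof.* Since $|\mathcal V|\ge M/(C\log M)$, each value of the row has probability $\lesssim M^{-t}$. Distinct elements of $\mathcal V$ are coprime. So a line through the origin contains at most one point of $\mathcal V^t$, unless it is spanned by $(1,\dots,1)$. For $t=2$ this shows that the row is rigid, with $h_i=1$ in the exceptional case and $h_i=M$ otherwise.

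For $t\ge3$, let $1\le\lambda_1\le\dots\le\lambda_{t-1}$ be the Euclidean successive minima of the lattice $\mathbb Z^t\cap\boldsymbol\nu_i^\perp$. Their product is at least its covolume $\|\boldsymbol\nu_i\|_2$. By Henk's bound [18], the lattice has at most $2^t\prod_j(1+2Q/\lambda_j)$ points of norm at most $Q$. Taking $Q=\sqrt t\,M$ gives

$$\pi_i(\boldsymbol x)\lesssim M^{-1}\prod_{j}\min(\lambda_j,M)^{-1}.$$

If $\lambda_{t-1}\le tM$, then $\pi_i(\boldsymbol x)\lesssim1/(M\|\boldsymbol\nu_i\|_\infty)$. The row is rigid when $\|\boldsymbol\nu_i\|_\infty\le M^2$, and otherwise loose with $w_i=1$.

If $\lambda_{t-1}>tM$ and $t=3$, all solutions lie on one line. Either there is just one and we take $w_i=1$, or $(1,1,1)$ is a relation and we take $w_i=M$.

If $\lambda_{t-1}>tM$ and $t\ge4$, then $\pi_i(\boldsymbol x)\lesssim M^{-2}/\min(\lambda_1^{t-2},M)$. Let $w_i$ be $\max(1,M/\lambda_1^{t-2})$ rounded down to a power of two. When $w_i>1$, a shortest lattice vector has norm at most $(M/w_i)^{1/(t-2)}$. There are at most $3^t(M/w_i)^{t/(t-2)}\le3^t(M/w_i)^2$ such integer vectors. ■

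In a graph, call an edge *cyclic* if it lies on a cycle. Two cyclic edges are *in series* if they lie on exactly the same cycles. This is an equivalence relation, and two distinct cyclic edges are in series exactly when they form a cut.

**Lemma 8.** *Orient the edges of a graph whose series classes have at most $L$ edges, and give each edge $f$ a bound $1\le h_f\le M^2$. Consider labelings of the cyclic edges by positive integers $\nu_f\le h_f$ with $\prod\nu_f^{\pm1}=1$ around every cycle, the signs following the orientation. Their number is at most*

$$\prod_{f\ \mathrm{cyclic}}\sqrt{h_f}\,(1+6L\ln M)^{3L/2}.$$

*Proof.* Let $\mathbb T$ be the torus of completely multiplicative functions of modulus one on the integers with prime factors at most $M^2$. Let $(\chi_f)$ be a uniformly random $\mathbb T$-valued circulation on the graph. Then $\mathbb E\prod_f\chi_f(\nu_f)$ is 1 if the labeling satisfies all cycle relations, and 0 otherwise. The required number is therefore $\mathbb E\prod_fS_f$, where $S_f=\sum_{\nu\le h_f}\chi_f(\nu)$.

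We now use an argument of Jaeger [19]. Contract the bridges and all but one edge of each series class. Every resulting component is 3-edge-connected or a single vertex. By the Nash-Williams–Tutte theorem, a 6-edge-connected multigraph has three edge-disjoint spanning trees. Doubling the edges thus gives three spanning forests with no edge common to all three.

Outside a spanning forest, the values of a uniform circulation are independent and uniform. Edges in series carry the same value up to inversion. Hence the cyclic edges split into $a=3L$ sets, within each of which the $\chi_f$ are independent and uniform. Hölder's inequality bounds the count by $\prod_f\|S_f\|_{2a}$.

Finally, let $\tau_a(\nu)$ count the ordered factorizations of $\nu$ into $a$ factors. Since $\tau_a^2\le\tau_{a^2}$,

$$\mathbb E|S_f|^{2a}\le\sum_{\nu\le h_f^a}\tau_a(\nu)^2\le h_f^a\sum_{\nu\le h_f^a}\frac{\tau_{a^2}(\nu)}{\nu}\le h_f^a(1+a\ln h_f)^{a^2}.\qquad■$$

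**Lemma 9.** *The bound (3) holds for $d=3$.*

*Proof.* Let $L=\lceil\sqrt{\log M/\log\log M}\,\rceil$. Throughout, we ignore factors that can be absorbed into $\Lambda^s$. To *discard* an active row means to use only the bound $\pi_i\le1=M^3\cdot M^{-3}$ for it. We will discard $O(s/L)$ rows, so their factors $M^3$ can be ignored.

*Step 1: the graph of rigid rows.* Discard the active rows with more than $\log M$ entries. Fix the signs of $\boldsymbol x$ and, for every other active row, its type and its value of $h_i$ or $w_i$. There are $(\log M)^{O(s)}$ choices.

Let $\Gamma$ be the bipartite incidence graph of the columns and the rigid rows, oriented from columns to rows. Label the edge $(i,j)$ by $|\nu_{ij}|\le h_i$. Since $x_j/x_{j'}=\nu_{ij}/\nu_{ij'}$, these labels satisfy the cycle relations.

While a series class has more than $L$ edges, discard a row incident with one of them and delete it from $\Gamma$. No edge of that class remains cyclic, so this happens at most $3s/L$ times.

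*Step 2: clusters.* Call an edge *fixed* if it is cyclic or belongs to a two-entry row with $h_i=1$. Fix the labels of these edges. A row with fixed edges has $a_i\ge2$ of them. By Lemma 8, its labels and its probability bound together contribute

$$h_i^{a_i/2}/(Mh_i)\le M^{a_i-3}.$$

Let $a=\sum_ia_i$ be the number of fixed edges.

Consider the connected components formed by the fixed edges on all vertices of $\Gamma$. Those containing a column are *clusters*. The others are single rows, called *links*. On each cluster, $\boldsymbol x$ is now known up to a scalar. The remaining edges are bridges, so they join the clusters and links into a forest. Root each tree at a cluster, and order the clusters so that ancestors come first.

For a link with $t\ge3$ entries, also fix the label on the edge to its parent. This link then contributes $h_i/(Mh_i)=M^{-1}$. A link with $t=2$ has $h_i=M$ and contributes $M^{-2}$. In both cases the contribution is at most $M^{(t-1)-3}$, and the link has $t-1$ children. Let $g$ be the total number of children of links.

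For every non-root cluster, the ratio between a specified coordinate in it and a specified earlier coordinate now has at most $M^2$ possible values. Indeed, it is determined either by one further label, of size at most $M^2$, or by the two labels of a two-entry link.

*Step 3: the scales of the clusters.* Let $\omega$ be the number of loose rows with two columns in one cluster. For these rows use $w_i\le M$. Assign each other loose row with $w_i>1$ to the last cluster on which its short relation is non-zero. Fix these assignments, in at most $C^s$ ways. Let $q_K$ be the number of rows assigned to the cluster $K$, and let $W_K$ be their largest $w_i$, with $W_K=1$ if there are none.

Go through the clusters in order.

- If $W_K>1$, specify the short relation of a row attaining $W_K$, in $(M/W_K)^2$ ways. It expresses the scale of $K$ linearly in earlier coordinates.
- If $W_K=1$ and $K$ is not a root, specify its ratio from Step 2, in $M^2$ ways.
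- If $W_K=1$ and $K$ is a root, leave its scale free.

This confines $\boldsymbol x$ to a subspace whose dimension $f$ is the number of free scales. Lemma 5 with $p_0=M^{-3}$ adds a factor $M^{3(f-1)}$. Since $(M/W_K)^2\le(M/W_K)^3$, the total probability is at most

$$M^{-3u-3+a+g+\omega}\prod_{K\text{ root}}W_K^{q_K}\Big(\frac M{W_K}\Big)^3\prod_{K\text{ non-root}}W_K^{q_K}\Big(\frac M{W_K}\Big)^2.\tag{4}$$

*Step 4: counting entries.* Let $b_K$ be the number of boundary rows of the columns of $K$, and let $F$ be the number of non-root clusters. Assigned rows are boundary rows, so $q_K\le b_K$. For a non-root cluster we have $q_K\le b_K-1$, because the rigid row leading to its parent is also a boundary row. Hence (4) is at most

$$M^{-3u-3+a+g+\omega-F}\prod_KM^3W_K^{b_K-3}.\tag{5}$$

Exactly $F-g$ bridges join two clusters directly. A boundary row of $K$ that has fixed edges in $K$ is the row-end of such a bridge. Every other boundary row of $K$ has a non-fixed entry in $K$. Each row counted by $\omega$ supplies one more non-fixed entry. As the pattern has $3s$ entries,

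$$a+\omega+\sum_Kb_K-(F-g)\le3s .$$

So (5) is at most $M^{-3e}\prod_K(W_K/M)^{b_K-3}$. With two or more clusters, admissibility gives $b_K\ge3$, and the product is at most 1. With one cluster, $W_K=1$ and $b_K=z$, so the product is $M^{3-z}$. This proves (3). ■

### 4.4. Number of obstructions

**Lemma 10.** *If $\mu\ge kM^\kappa$, the expected number of obstructions of size at most $k$ is at most $N\sum_{s=2}^k\eta^{s-1}$, where*

$$\eta=C\Lambda^2\,\frac Nk\Big(\frac k{M\mu}\Big)^{d/2}.$$

*Proof.* Fix $s\le k$ columns and put $\rho=\mu/s\ge M^\kappa$. Expose their $ds$ positions one at a time. Each repeats an earlier row with probability at most $1/\rho$. They therefore touch exactly $u+z$ rows with probability at most $2^{ds}\rho^{-(ds-u-z)}$.

Write $\sigma=d(s-1)/2$, $\Delta=\sigma-u$ and $y=d-z$. Then

$$ds-u-z=\sigma+\Delta+y,\qquad\kappa e=\sigma-\kappa\Delta,$$

and $\Delta+y\ge0$ by (2). Hence

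$$\rho^{-(ds-u-z)}M^{d-z-\kappa e}\le(M\rho)^{-\sigma}(M^\kappa/\rho)^{\Delta+y}\le(M\rho)^{-\sigma}.$$

There are at most $C^s$ choices of $u$ and $Z$. By (3), the expected number of obstructions of size $s$ is at most

$$\binom Ns(C\Lambda)^s\Big(\frac s{M\mu}\Big)^{d(s-1)/2}\le N\Big[C\Lambda^2\,\frac Ns\Big(\frac s{M\mu}\Big)^{d/2}\Big]^{s-1}.$$

The bracket increases with $s$, so it is at most $\eta$. ■

Together with Section 3, this determines the number of sensors.

**Theorem 11.** *Fix $d\ge2$. For all integers $M\ge1$, $n\ge2$ and $C\log n\le k\le n$,*

$$\frac{\Psi}{C\log n}\le m^*(n,k,d,M)\le\begin{cases}C\,\Psi\log^2n,&d\ne3,\\ \Psi\exp\big(C\sqrt{\log n\log\log n}\big),&d=3.\end{cases}$$

*Proof.* The lower bound is Theorem 4. For $d=2$ we have $\Psi\ge n$, so the identity matrix suffices.

For $d\ge3$, use the random matrix with $M$ replaced by the largest power of two $M'\le\min(M,M_0)$. Then $kM'^\kappa\le\Psi$ and $(k/M')(n/k)^{2/d}\le2\Psi$. Whenever $N\le2n$ and $\mu\ge\Psi$, Lemma 10 therefore applies with

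$$\eta\le C\Lambda^2(\Psi/\mu)^{d/2},\tag{6}$$

where $\Lambda$ is evaluated at $M'\le n$.

Take $N=2n$ and $\mu=\lceil C\Lambda^{4/d}\Psi\rceil$, so that $\eta\le1/3$. Some outcome has at most $n$ obstructions of size at most $k$. Deleting one column from each leaves a $k$-independent matrix with $d\mu$ rows and at least $n$ columns. ■

## 5. SENSORS OF LIMITED SIZE

The physical constraint in [2] limits the number of different plasmids in one sensor. Accordingly, let $m_r^*$ be the least number of rows of a $k$-independent matrix in $\{0,\dots,M\}^{m\times n}$ with at most $r$ non-zero entries per *row*. The columns are now unrestricted.

**Theorem 12.** *Let $k=n^{\alpha+o(1)}$, $r=n^{\beta+o(1)}$ and $M=n^{\gamma+o(1)}$, where $\alpha,\beta>0$, $\alpha+\beta<1$ and $\gamma\ge0$. Put*

$$D=\max\Big\{1+\frac{1-\alpha}{1-\alpha-\beta},\ \frac{2(1-\alpha)}{1-\alpha-\beta+\gamma}\Big\}.$$

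*If $D$ is not an integer, then $m_r^*=(\lceil D\rceil+o(1))\,n/r$.*

*Proof.* By (1), $\Psi$ is polynomially smaller than $n/r$ for column weights above $D$, and polynomially larger for column weights below $D$. Let $d=\lceil D\rceil\ge3$, and fix $0<\varepsilon<1$.

For the lower bound, consider a design with $m\le dn/r$ rows. If $\varepsilon n$ columns had weight at most $d-1$, they would contradict Theorem 4. Counting non-zero entries gives $mr\ge(1-\varepsilon)dn$.

For the upper bound, use the random matrix from the proof of Theorem 11 with $N=\lceil(1+\varepsilon)n\rceil$ and $\mu=\lceil(1+3\varepsilon)n/r\rceil$. Each row weight is binomial with mean $N/\mu$. By the Chernoff bound, all row weights are at most $r$ with probability $1-o(1)$. By (6), $\eta=o(1)$, so with probability $1-o(1)$ there are at most $\varepsilon n$ obstructions of size at most $k$. Deleting a column from each leaves a valid design with $d\mu$ rows. Now let $\varepsilon\to0$. ■

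By Lemma 1, the same leading constant applies to identifying all $k$-sparse signals, and to recovering all non-negative ones by linear programming.

For example, let $k=n^{1/2}$ and $r=n^{0.38}$. Binary designs need $(9+o(1))n/r$ sensors. Entries up to $n^{0.05}$ reduce this to $(6+o(1))n/r$, and larger entries give nothing more. The independent-entry ensemble of [2] needs order $(n/r)\log n$ sensors merely to avoid a zero column, as in [3].

## 6. CONCLUSIONS

We have determined the number of sparse-integer sensors needed for exact recovery as a function of the sparsity of the matrix and the size of its entries. Integer levels can be exchanged for sensors at an essentially linear rate up to $M_0$. Beyond that point, only the positions of the non-zero entries limit recovery. The results concern noiseless measurements, and the matrices are obtained by random sampling and deletion. Explicit constructions, the corresponding trade-off under noise, and the remaining lower-order factors are left open.
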